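# The Complexity of Explaining Deterministic SSP Policy Spaces: Realizability, Completeness, and the Price of Multi-Objective Pre-Processing

Claude

*Autonomous unpublished manuscript*

## Abstract

An exclusion-based explanation of a stochastic shortest path (SSP) problem lists the minimal combinations of policy properties that no policy satisfies. For factored tasks and deterministic memoryless policies, Steinmetz et al. (2024) showed that testing one combination is NEXP-complete. We determine the complexity of the explanation itself in the same setting. Deciding whether a property occurs in the explanation is $\mathrm{P^{NEXP}}$-complete, even if every execution flips at most one coin. No question that can be read off the explanation in exponential time is harder. For a fixed number $k$ of individually solvable properties with distinct objectives, we classify all non-trivial questions about the explanation. Each is complete for an explicit level of the Boolean hierarchy over NEXP, and occurrence lies at level $2^k-2k+1$. The exact Pareto front, proposed as a pre-process for computing explanations, reaches higher classes. Deciding an implication between properties on it is $\mathrm{EXP^{NP}}$-complete for two objectives, even if the front has at most five vectors, and $\mathrm{coNEXP^{NP}}$-complete for three. The lower bounds come from constructions that realize prescribed explanations and prescribed Pareto fronts.

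## 1 Introduction

A user of a planner for stochastic shortest path (SSP) problems (Bertsekas and Tsitsiklis 1991) often has more wishes than one policy can meet. Following the work of Eifler et al. (2020) in classical planning, Steinmetz et al. (2024) express such wishes as **policy properties**, which are bounds on reachability probabilities and expected costs. They explain the policy space through its **minimal unsolvable subsets (MUSes)** of properties, and give two ways to compute these. The first solves a series of **property-subset solvability (PSS)** problems. The second precomputes the Pareto front $\mathbb V^*$ of the deterministic policies, after which each PSS problem is a lookup.

Their complexity analysis concerns PSS, which is NEXP-complete for two or more properties. This leaves open how far the two methods can be improved. Could a better encoding answer a question about the explanation with a single PSS call? If not, how many calls are needed? Does the Pareto front pose a harder problem than the explanation it is meant to serve?

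Earlier work does not settle these questions. For explicitly given state spaces, achieving two objectives with a deterministic memoryless policy is NP-complete (Chatterjee, Majumdar, and Henzinger 2006; Delgrange et al. 2020). In propositional logic, recognizing a MUS is DP-complete (Papadimitriou and Wolfe 1988), and membership of a clause in some MUS is $\Sigma_2^p$-complete (Liberatore 2005). The latter result does not simply scale up by an exponential, because a factored task has exponentially many states but only polynomially many properties. The closest analogue we know is in ontological reasoning, where Ceylan et al. (2019) obtain $\mathrm{P^{NEXP}}$-completeness for questions about minimal explanations.

We answer all three questions for factored tasks and deterministic memoryless policies. Call a property *relevant* if it occurs in some MUS. Table 1 summarizes the results.

| Question | Setting | Complete for |
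|---|---|---|
| Relevance | general; hard with one coin flip | $\mathrm{P^{NEXP}}$ |
| Relevance | at most $d$ objectives, $d\ge2$ fixed | $\mathrm{P^{NEXP[\log]}}$ |
| Relevance | $k$ individually solvable properties with distinct objectives, $k\ge2$ fixed | $\mathrm{coBH}_{2^k-2k+1}$ |
| Membership in $\mathbb V^*$ | general; hard with two objectives | $\mathrm{BH}_2$ |
| Implication on $\mathbb V^*$ | two objectives | $\mathrm{EXP^{NP}}$ |
| Implication on $\mathbb V^*$ | general; hard with three objectives | $\mathrm{coNEXP^{NP}}$ |

*Table 1: Main results. $\mathrm{BH}_m$ is level $m$ of the Boolean hierarchy over NEXP.*

In the setting of the third row with $k\ge4$, deciding relevance in polynomial time takes exactly $k$ adaptive PSS calls, or exactly $2^k-2k+1$ parallel calls, unless the Boolean hierarchy over NEXP collapses. This holds even if the calls may use entirely different tasks.

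Two realization theorems underlie the classification. The first says that every subset-closed NEXP condition that accepts singletons is the solvability relation of an efficiently constructible task. The second says that the minimal elements of any exponentially verifiable set of vectors form a Pareto front, up to a translation and three fixed extra points. We combine them with standard techniques from structural complexity, which we credit where they are used.

## 2 Background

We write $[k]=\{1,\dots,k\}$. "Exponential" means $2^{\mathrm{poly}(n)}$ for input size $n$. Numbers are rationals written in binary.

### 2.1 Probabilistic Planning & Policy-Space Explanations

We use the framework of Steinmetz et al. (2024). A **planning task** $\tau$ has finite-domain variables, an initial state, a conjunctive goal, and actions. Each action has a conjunctive precondition and a distribution over partial assignments. A **policy** is a partial function from states to applicable actions. Execution stops where the policy is undefined. The policy is **proper** if execution from the initial state stops in a goal state with probability 1.

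An **objective** is either the probability of stopping in a state that satisfies a given partial assignment, or the expected total cost under a given non-negative cost function. Counting visits to the assignment instead would not affect our results. A **property** is a lower bound on a probability objective or an upper bound on a cost objective.

Let $\Omega$ be a set of properties. A subset is **solvable** if some proper policy satisfies all its members, and PSS is the problem of deciding this. As in Algorithm 1 of Steinmetz et al., we consider only **unambiguous** subsets, which contain at most one property per objective. A **relaxation** of a subset drops properties or replaces them by weaker properties from $\Omega$ with the same objective. A **MUS** is an unsolvable subset whose strict relaxations are all solvable. The MUSes determine the **global explanation**. The local **$\Phi$-explanation** lists the sets $\Psi$, minimal under relaxation, for which $\Phi\cup\Psi$ is unsolvable.

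**Definition 1** (Relevance). Given $\tau$, $\Omega$ and $\phi\in\Omega$, decide whether $\phi$ belongs to some MUS.

If the objectives in $\Omega$ are pairwise distinct, relaxation is set inclusion, and

$$\phi\text{ is relevant}\iff\text{some solvable }\Psi\text{ has }\Psi\cup\{\phi\}\text{ unsolvable}.\tag{1}$$

For one direction, remove $\phi$ from a MUS containing it. For the other, every MUS inside $\Psi\cup\{\phi\}$ contains $\phi$.

A policy is a table of exponential size. Its properness and its objective values can be computed in exponential time by graph search and linear equations. Thus these values have at most exponentially many bits, and PSS is in NEXP.

### 2.2 Complexity Classes

A language $L$ is in $\mathrm{BH}_m$ if there are NEXP languages $L_1\supseteq\dots\supseteq L_m$ such that $x\in L$ iff $x$ belongs to an odd number of them. This is the Boolean hierarchy (Cai et al. 1988) with NEXP in place of NP. The class $\mathrm{P^{NEXP[\log]}}$ allows polynomial time and $O(\log n)$ queries to a NEXP oracle. We have

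$$\mathrm{NEXP}=\mathrm{BH}_1\subseteq\mathrm{BH}_2\subseteq\dots\subseteq\mathrm{P^{NEXP[\log]}}\subseteq\mathrm{P^{NEXP}}\subseteq\mathrm{EXP^{NP}}\subseteq\mathrm{coNEXP^{NP}}.$$

We do not prove any of these inclusions strict. Completeness refers to polynomial-time many-one reductions. Oracle machines are clocked, so they keep their time and query bounds even when given wrong answers.

We use two standard facts. First, $L\in\mathrm{NEXP^{NP}}$ iff membership in $L$ can be written as $\exists u\,\forall w\,R(x,u,w)$, with $u,w$ of exponential length and $R$ decidable in time exponential in $|x|$. The second is the succinct form of the Cook–Levin construction (Papadimitriou and Yannakakis 1986).

**Fact 1.** *Suppose witnesses for $x$ have a fixed exponential length and can be checked in time exponential in $|x|$. Then there is a 3-CNF $\Gamma_x$ whose first variables are the witness bits, such that a string is a witness iff it extends to a model of $\Gamma_x$. The numbers of variables and clauses, and the $j$-th clause for any given $j$, are computable in time polynomial in $|x|$.*

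## 3 Realizing Arbitrary Explanations

### 3.1 Locally Computable SSPs

We describe our SSPs by algorithms and compile them into planning tasks. The compilation must not leave traces of the past in the states where decisions are made, since these would give the policy memory.

A family of SSPs indexed by $x$ is **locally computable** if states are bit strings of polynomial length and the following can be computed in polynomial time:

- The initial state and a list of *types*. Each type consists of a probability and a cost vector.
- For a state and one of polynomially many *options*, whether the option is available and, if so, its type and two successors. The first successor is taken with the type's probability.
- Whether a state is an *exit* and, if so, its *flags* from a polynomial-size list. Exits have no options and are the only goal states.

**Lemma 1.** *For a locally computable family, one can construct from $x$ in polynomial time a planning task whose proper policies achieve exactly the same combinations of flag probabilities and expected costs. Its probabilistic actions correspond to the types with probability in $(0,1)$. Each is executed once per step of its type.*

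*Proof.* Convert the algorithms into a Boolean circuit. The task has variables for the simulated state, the flags, a program counter, and scratch values. A task state is *ready* if the counter, scratch values and flags are all zero.

In a ready state, the policy selects an option number. A forced sequence of actions then evaluates the circuit, with one action per gate and combination of input values. An unavailable option leads to a non-goal dead end. Otherwise, the action of the computed type pays the costs and records which successor is taken. Further forced actions copy that successor into the state variables and clear the scratch values and the counter. One extra option, available exactly at exits, writes the flags and sets the counter to *done*. This is the goal, and no action is applicable there. Only type actions have costs.

Every intermediate state is a non-goal state with at most one applicable action, so a proper policy has no choice there. Ready states correspond one-to-one to simulated states. Proper policies therefore correspond on their reachable states, and corresponding policies have the same values. ∎

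### 3.2 Testing a Formula with One Coin Flip

Two executions of a deterministic memoryless policy that meet in a state make the same decision there. A biased coin can therefore force a policy to find two disjoint paths. We use a compact version of the switch construction of Fortune, Hopcroft, and Wyllie (1980). We give it in full because we need local computability and access to the satisfying assignment. Unequal source weights play a similar role in hardness proofs for confluent flows (Chen, Rajaraman, and Sundaram 2006).

Let $\Gamma$ have variables $y_1,\dots,y_N$ and clauses $C_1,\dots,C_M$. Create one **switch** $(\lambda,j)$ for every literal $\lambda$ and every $j\in[M]$, and number the switches lexicographically from $1$ to $T=2NM$. There are vertices $a_0,\dots,a_T$ and $b_0,\dots,b_T$. For each $\sigma\in\{0,1\}$, switch $t$ has private vertices $v_\sigma,\mathit{in}_\sigma,\mathit{out}_\sigma$ and the arcs

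$$b_{t-1}\to v_\sigma\to\mathit{in}_\sigma\to b_t,\qquad a_t\to\mathit{out}_\sigma\to v_{1-\sigma}\to a_{t-1},\qquad \mathit{in}_\sigma\to\mathit{out}_\sigma.$$

The last arc is **lane $\sigma$** of the switch. Put $g_0=b_T$, add vertices $g_1,\dots,g_{N+M}$, and connect them by **tracks**:

- For each $i\in[N]$ and $\lambda\in\{y_i,\neg y_i\}$, the track of $\lambda$ runs from $g_{i-1}$ through lane 0 of the switches $(\lambda,1),\dots,(\lambda,M)$ to $g_i$. Taking it declares $\lambda$ false.
- For each $j\in[M]$ and $\lambda\in C_j$, a track runs from $g_{N+j-1}$ through lane 1 of switch $(\lambda,j)$ to $g_{N+j}$.

Track arcs enter a switch only at $\mathit{in}$ vertices and leave it only at $\mathit{out}$ vertices. Each lane belongs to at most one track. Let $e_i$ be the first arc of the track of $\neg y_i$. We call $g_{N+M}$ the **left sink** and $a_0$ the **right sink**. A **linkage** is a pair of vertex-disjoint simple paths, $P_1$ from $b_0$ to the left sink and $P_2$ from $a_T$ to the right sink.

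**Lemma 2.** *In a linkage, $P_2$ uses no arc $e_i$, and setting $y_i=1$ iff $P_1$ uses $e_i$ gives a model of $\Gamma$. Every model arises in this way.*

*Proof.* Suppose $b_{t-1}\in P_1$ and $a_{t-1}\in P_2$, as is the case for $t=1$. Then $P_1$ continues to some $v_\sigma$ of switch $t$, so $P_2$ enters $a_{t-1}$ from $v_{1-\sigma}$. Disjointness forces the following, in order:

1. The successors of $v_\sigma$ are $a_{t-1}$ and $\mathit{in}_\sigma$, so $P_1$ continues to $\mathit{in}_\sigma$.
2. The predecessors of $v_{1-\sigma}$ are $b_{t-1}$ and $\mathit{out}_\sigma$, so $P_2$ comes from $\mathit{out}_\sigma$.
3. The successors of $\mathit{in}_\sigma$ are $\mathit{out}_\sigma$ and $b_t$, so $P_1$ continues to $b_t$.
4. The predecessors of $\mathit{out}_\sigma$ are $\mathit{in}_\sigma$ and $a_t$, so $P_2$ comes from $a_t$.

By induction, this describes all of $P_2$ and the part of $P_1$ up to $g_0$. Together they occupy all $a$, $b$ and $v$ vertices, and both vertices of one lane in each switch.

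When the rest of $P_1$ enters a switch, it must traverse the free lane and continue along that lane's track. It therefore follows one track for each variable and one for each clause. If it passes $C_j$ through switch $(\lambda,j)$, then lane 0 of that switch is occupied. So $P_1$ did not take the track of $\lambda$, and $\lambda$ is true.

Conversely, given a model, route the two paths through the switches so as to leave lane 0 free for false literals and lane 1 free for true literals. Extend $P_1$ along the tracks of the false literals, and then through one true literal of each clause. ∎

For $0<p<1/2$, let $\mathrm{Test}(\Gamma,p)$ be the following SSP fragment. Its entry state has a single option, which leads to $b_0$ with probability $p$ and to $a_T$ otherwise. The options at each non-sink vertex are its outgoing arcs, and none of these vertices is a goal. For the formulas of Fact 1, the fragment is locally computable.

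**Lemma 3.** *Suppose a proper policy reaches the entry state, and let $z$ be its probability of passing from there to the left sink. Then $z\in\{0,p,1-p,1\}$, and $z=p$ iff its executions from $b_0$ and $a_T$ form a linkage. Every linkage is induced by some choice of options.*

*Proof.* Both $b_0$ and $a_T$ are reached with positive probability. By properness, the execution from each is a simple path to a sink. This gives the four distinct values. The value $p$ means that the first path ends left and the second ends right. Paths that meet continue identically, so these two are disjoint. Conversely, disjoint simple paths prescribe at most one option per vertex. ∎

### 3.3 The Realizable Explanations

A single test is not enough to control the solvability of all subsets. A property whose value depends only on $z$, and which holds at $z=p$, also holds at $z=0$ or at $z=1$. A policy that fails the test could thus keep half of its properties. We avoid this by chaining tests with increasing biases. Guruswami et al. (2003) likewise amplify hardness by composing copies of a disjoint-paths instance.

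**Theorem 1.** *Let $R$ be a NEXP language of pairs $(x,X)$, where $X\subseteq[k]$ is written as a $k$-bit string. Given $x$, $k$ in unary, and an integer $\gamma\ge3$, one can construct in polynomial time a task and reachability properties $\phi_1,\dots,\phi_k$ with distinct objectives such that*

$$\{\phi_j:j\in Y\}\text{ is solvable}\iff |Y|\le1\ \text{ or }\ Y\subseteq X\text{ for some }(x,X)\in R.$$

*Every execution has at most $k-1$ probabilistic steps. The equivalence remains true if each threshold is divided by any factor in $[1,\gamma/2)$.*

*Proof.* By Fact 1, take formulas $\Gamma_{x,X}$ that are satisfiable iff $(x,X)\in R$. Put $p_j=\gamma^{j-k-1}$, so that $\sum_{j\le k}p_j<1/2$.

The policy first chooses $X$ bit by bit, and $X$ remains part of the state. The empty set leads to an exit without flags. Otherwise, for each $j\in X\setminus\{\max X\}$ in increasing order, it passes through a separate copy of $\mathrm{Test}(\Gamma_{x,X},p_j)$. The left sink is an exit with flag $j$, and the right sink leads on. After these tests comes an exit with flag $\max X$. Apply Lemma 1, and let $\phi_j$ require flag $j$ with probability at least $p_j/2$.

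A proper policy chooses one set $X$. Flags outside $X$ have probability zero. For $j\in X$, the probability of flag $j$ is

$$f_j=z_j\prod_{i\in X,\ i<j}(1-z_i),$$

where $z_j$ is the value of test $j$ and $z_{\max X}=1$. Unreached tests may be given value zero.

Choosing $X=\{j\}$ satisfies $\phi_j$. If $(x,X)\in R$, Lemmas 2 and 3 allow $z_j=p_j$ in every test. Then $f_j\ge p_j(1-\sum_ip_i)\ge p_j/2$ for all $j\in X$.

If $(x,X)\notin R$, every test has $z_i\in\{0,1-p_i,1\}$. Suppose $i<j$ are in $X$ and $f_i>0$. Then $z_i\ge1-p_i$, and hence

$$f_j\le1-z_i\le p_i\le p_j/\gamma.$$

So the policy satisfies at most one property, for any thresholds in the intervals $(p_j/\gamma,\,p_j/2]$. ∎

Solvability is always a subset-closed NEXP condition. Theorem 1 shows that, for individually solvable properties with distinct objectives, it obeys no further restriction. The case $k=2$ recovers the NEXP-hardness of PSS. From now on, a NEXP oracle query and a PSS call are interchangeable.

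## 4 Querying the Explanation

### 4.1 An Upper Bound by Counting

A nondeterministic algorithm can certify that a set is solvable. If it knows how many sets are solvable, it can also certify that it has found them all. This is the census argument with which Hemachandra (1989) proved $\mathrm{P^{NEXP}}=\mathrm{NP^{NEXP}}$.

**Theorem 2.** *Consider any yes/no question about $(\tau,\Omega)$ that can be answered in time exponential in the instance size once the family of solvable subsets is known. This question is in $\mathrm{P^{NEXP}}$. If the number of objectives is bounded, it is in $\mathrm{P^{NEXP[\log]}}$.*

*Proof.* Let $U$ be the number of unambiguous subsets. With $k$ properties over $d$ objectives, $U\le\min\{2^k,(k+1)^d\}$. The statement "at least $s$ subsets are solvable" is in NEXP: guess $s$ distinct subsets and a policy for each. Binary search finds the exact number $s^*$ with $\lceil\log_2(U+1)\rceil$ queries.

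One more query asks whether there are $s^*$ distinct subsets, each with a satisfying policy, on which the exponential-time procedure answers yes. Any such family is the true family of solvable subsets. ∎

The theorem covers relevance, membership in a local explanation, bounds on the size of a smallest MUS, and each bit of the number of MUSes.

### 4.2 The Relevance Problem

Let $L$ be decided by a polynomial-time machine making exactly $q$ queries to a NEXP oracle. Let $A_x\subseteq\{0,1\}^q$ contain the answer strings on which the machine accepts $x$ and for which every query answered "yes" belongs to the oracle. Let $B_x\subseteq A_x$ contain those for which some query answered "no" also belongs to the oracle. Membership in either set is a NEXP condition. Only the true answer string can lie in $A_x\setminus B_x$, and it does so iff the machine accepts. Thus

$$x\in L\iff A_x\ne B_x\iff |A_x|>|B_x|.\tag{2}$$

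**Theorem 3.** *Relevance is $\mathrm{P^{NEXP}}$-complete. Hardness holds for reachability properties in tasks with a single probabilistic action, which has two outcomes and is executed at most once. It persists if each threshold is lowered by any amount less than $1/3$.*

*Proof.* Membership follows from Theorem 2. For hardness, take $L\in\mathrm{P^{NEXP}}$. For $u\in\{0,1\}^q$, use Fact 1 to obtain $\Gamma_{x,u,0}$, satisfiable iff $u\in A_x$, and $\Gamma_{x,u,1}$, satisfiable iff $u\in B_x$.

The policy chooses $u$ and a bit $\beta$, which remain in the state. It then either enters $\mathrm{Test}(\Gamma_{x,u,\beta},1/3)$ or moves directly to one of that test's sinks. Both sinks are exits. They carry the flags $(i,u_i)$ for $i\in[q]$, the flag $*$ if $\beta=1$, and a flag *left* or *right*, respectively. Apply Lemma 1.

Property $\phi_{\rm l}$ requires *left* with probability at least $1/3$, and $\phi_{\rm r}$ requires *right* with probability at least $2/3$. For every other flag there is a property requiring it with probability 1. By (1) and (2), it suffices to show that $A_x\ne B_x$ iff adding $\phi_*$ makes some solvable set unsolvable.

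Suppose $u\in A_x\setminus B_x$. Let $\Psi$ consist of $\phi_{\rm l}$, $\phi_{\rm r}$ and the properties of the flags $(i,u_i)$. It is solvable by choosing $(u,0)$ and a linkage. A policy that also satisfies $\phi_*$ must choose $(u,1)$ and achieve $z=1/3$. This is impossible by Lemmas 2 and 3.

Suppose $A_x=B_x$, and let a proper policy that chooses $(u,\beta)$ satisfy $\Psi$. If $\Psi$ lacks $\phi_{\rm l}$ or $\phi_{\rm r}$, choosing $(u,1)$ and moving directly to a suitable sink satisfies $\Psi\cup\{\phi_*\}$. Otherwise the policy has $z=1/3$, so $u\in A_x=B_x$. Choosing $(u,1)$ and a linkage then satisfies $\Psi\cup\{\phi_*\}$.

Finally, all thresholds and all values of proper policies are multiples of $1/3$. Lowering thresholds by less than $1/3$ therefore changes nothing. ∎

The same argument shows that occurrence in a local explanation is $\mathrm{P^{NEXP}}$-complete, by taking $\Phi=\{\phi_{\rm l},\phi_{\rm r}\}$.

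Both the coin and the restriction to deterministic policies matter. Without probabilistic actions, PSS is in PSPACE, and so is relevance, by enumerating subsets. With stochastic policies, PSS is in EXP (Steinmetz et al. 2024), and so is relevance.

### 4.3 A Fixed Number of Properties

Fix $k\ge2$. In this subsection, instances are promised to have $k$ properties with distinct objectives, each solvable on its own. Their solvable sets then form a member of $\mathcal K_k$, the collection of subset-closed families on $[k]$ that contain all singletons. Let $\mathcal F_\bot$ be its least member.

A **question** is any function $Q:\mathcal K_k\to\{0,1\}$. An **alternating chain** of length $m$ is a chain $\mathcal F_\bot=\mathcal F_0\subset\dots\subset\mathcal F_m$ in $\mathcal K_k$ along which $Q$ changes at every step. Let $\mathrm{alt}(Q)$ be the maximum length of such a chain. Counting changes in this way is the mind-change technique (Köbler, Schöning, and Wagner 1987; Beigel 1991). Theorem 1 makes the resulting upper bound tight for every question.

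**Theorem 4.** *Let $Q$ be non-constant and $m=\mathrm{alt}(Q)$. Under the promise above, evaluating $Q$ on the solvable family is $\mathrm{BH}_m$-complete if $Q(\mathcal F_\bot)=0$, and $\mathrm{coBH}_m$-complete otherwise.*

*Proof.* By complementing $Q$, assume $Q(\mathcal F_\bot)=0$. Let $L_i$ contain the instances that have an alternating chain of length $i$ whose last family consists of solvable sets. These languages are nested and in NEXP. Take a longest such chain, of length $i$, and let $\mathcal F$ be the true solvable family. Then $Q(\mathcal F)=Q(\mathcal F_i)$, since otherwise $\mathcal F$ would extend the chain. So $Q(\mathcal F)=1$ iff $i$ is odd, which proves membership.

For hardness, take arbitrary NEXP languages $L_1\supseteq\dots\supseteq L_m$ and an alternating chain of length $m$. Let $(x,X)\in R$ iff $x\in L_i$ and $X\in\mathcal F_i$ for some $i$. Then $R\in\mathrm{NEXP}$. If $x$ lies in exactly $i$ of the languages, the task of Theorem 1 has solvable family $\mathcal F_i$. The answer to $Q$ is 1 iff $i$ is odd. ∎

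For example, "is $\Omega$ itself a MUS?" is coNEXP-complete for $k=2$ and $\mathrm{BH}_2$-complete for $k\ge3$. Relevance lies much higher.

**Corollary 1.** *Let $m=2^k-2k+1$. Under the promise above, relevance is $\mathrm{coBH}_m$-complete. It can be decided in polynomial time with $m$ parallel PSS calls, or with $k$ adaptive calls. Unless $\mathrm{BH}_m=\mathrm{coBH}_m$, fewer than $m$ parallel calls do not suffice, and for $k\ge4$ fewer than $k$ adaptive calls do not suffice.*

*Proof.* Let $Q$ ask whether property $k$ is relevant. Then $Q(\mathcal F_\bot)=1$. By (1), $Q$ vanishes exactly on the *cones*, the families $\{X,\,X\cup\{k\}:X\in\mathcal H\}$ with $\mathcal H\in\mathcal K_{k-1}$.

There are $t=2^{k-1}-k$ subsets of $[k-1]$ of size at least two. Starting from $\mathcal F_\bot$, first add all pairs $\{i,k\}$. Then go through these $t$ subsets $X$ in order of size, adding $X$ in one step and $X\cup\{k\}$ in the next. This is an alternating chain of length $2t+1=m$. Conversely, every alternating chain has cones in its odd positions. It contains at most $t+1$ cones, and if it contains that many, the last is the full power set and ends the chain. Hence $\mathrm{alt}(Q)=m$.

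The $m$ nested languages in the membership proof of Theorem 4 can be queried in parallel, or by binary search with $\lceil\log_2(m+1)\rceil\le k$ calls.

For the lower bounds, consider a language decided with $r$ parallel NEXP queries. On input $x$, acceptance is a function of the answer vector in $\{0,1\}^r$. Let $h(x)$ be the largest number of changes of this function along an increasing chain that starts at $0^r$ and stays below the true answer vector, plus one if $0^r$ is accepted. As in Theorem 4, $x$ is accepted iff $h(x)$ is odd, and each condition $h(x)\ge i$ is in NEXP. Since $h(x)\le r+1$, the language is in $\mathrm{BH}_{r+1}$.

Thus $m-1$ parallel calls for relevance would give $\mathrm{coBH}_m\subseteq\mathrm{BH}_m$, and hence equality. Finally, $k-1$ adaptive calls can be replaced by $2^{k-1}-1$ parallel ones, which is at most $m-1$ when $k\ge4$. ∎

The calls in these upper bounds go to new, polynomially larger tasks. They limit what lower bounds can be proved, and we do not propose them as a practical algorithm.

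## 5 Querying the Multi-Objective Pre-Process

### 5.1 Background: Deterministic Pareto Fronts

Given a list of objectives, the **value vector** of a proper policy lists its costs and its negated probabilities. For a set $W$ of vectors, $\min W$ denotes its componentwise minimal elements. The **front** $\mathbb V^*$ is $\min W$ for the set $W$ of all value vectors, and a proper policy is **optimal** if its vector lies in $\mathbb V^*$. A set of properties is solvable iff some vector of $\mathbb V^*$ satisfies it. Steinmetz et al. include the task's main cost as a coordinate. In our constructions this cost is zero, and we omit it.

### 5.2 The Realizable Fronts

Fix $d\ge2$. Call a family of sets $Y_x\subseteq[0,1)^d$ **exponentially verifiable** if coordinates have $\ell=2^{\mathrm{poly}(|x|)}$ binary digits, and membership has certificates that can be checked in time exponential in $|x|$. Below, a vector written with two coordinates is padded with zeros.

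**Theorem 5.** *For every exponentially verifiable family, one can construct from $x$ in polynomial time a task with $d$ cost objectives whose front is*

$$\mathbb V^*=\{(0,3),\,(2,1),\,(3,0)\}\ \cup\ \big((1,2)+\min Y_x\big).$$

*Proof.* Apply Fact 1 to witnesses consisting of the digits of a vector followed by its certificate. Start with $\mathrm{Test}(\Gamma_x,1/3)$. The left sink leads to an exit at cost $(3,0)$, and the right sink leads to it at cost $(0,3)$.

Suppose variable $y_i$ represents digit $t$ of coordinate $j$. Replace the arc $e_i$ by a private chain of $t$ fair coin flips. At the first tail, execution moves to the head of $e_i$. After $t$ heads, it pays 3 in objective $j$ and moves there as well. The chain contains no choices and always ends at the same vertex, so Lemma 3 still applies. Its expected cost is $3\cdot2^{-t}$, and its counter has polynomially many bits.

The initial state has four options. One enters the test. The others move directly to the sinks, reaching the left one with probability $0$, $2/3$ and $1$, respectively. They yield the three fixed vectors. All remaining costs are zero. This SSP is locally computable, so Lemma 1 applies.

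Consider a proper policy that enters the test. If $z\ne1/3$, its vector is componentwise at least $(3z,\,3-3z)$, which is one of the fixed vectors. If $z=1/3$, its paths form a linkage, which encodes some $y\in Y_x$ by Lemma 2. The first path is taken with probability $1/3$ and collects expected cost $3y$ on the chains. The second uses no chain. The value vector is therefore $(1,2)+y$, and every $y\in Y_x$ occurs.

Each vector $(1,2)+y$ has first coordinate in $[1,2)$ and second coordinate in $[2,3)$. It is thus incomparable with the three fixed vectors, which are also mutually incomparable. Taking minimal elements gives the claim. ∎

### 5.3 Explanations over Few Objectives

Theorem 5 also settles relevance when the user explores many thresholds for a few objectives. We write $J_i$ for the $i$-th expected cost.

**Theorem 6.** *For every fixed $d\ge2$, relevance with at most $d$ objectives is $\mathrm{P^{NEXP[\log]}}$-complete. Hardness holds for two cost objectives.*

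*Proof.* Membership follows from Theorem 2. For hardness, use (2) with $q=O(\log|x|)$, so that $s=2^q$ is polynomial. Put $\theta_j=(s-j)/(2s)$ for $0\le j\le s$, and

$$Y_x=\{(0,\theta_j):j\le|B_x|\}\ \cup\ \{(\tfrac12,\theta_j):j\le|A_x|\}.$$

This family is exponentially verifiable: a certificate lists $j$ distinct members of the relevant set, with their witnesses. In the task of Theorem 5, take the properties

$$\phi:J_1\le1,\qquad\phi':J_1\le\tfrac32,\qquad\psi_j:J_2\le2+\theta_j\quad(0\le j\le s).$$

All singletons are solvable, and none of the three fixed vectors satisfies properties on both objectives. Hence $\{\phi,\psi_j\}$ is solvable iff $j\le|B_x|$, and $\{\phi',\psi_j\}$ is solvable iff $j\le|A_x|$.

An unsolvable pair $\{\phi,\psi_j\}$ is a MUS iff both $\{\phi,\psi_{j-1}\}$ and $\{\phi',\psi_j\}$ are solvable. This means $j=|B_x|+1\le|A_x|$. So $\phi$ is relevant iff $|A_x|>|B_x|$. ∎

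### 5.4 The Complexity of Lookups

We consider two questions that can be looked up in the exact front.

**Definition 2** (Front queries). **Membership** asks whether a given vector lies in $\mathbb V^*$. **Implication** asks, for a property set $\Phi$ and a property $\psi$ on the listed objectives, whether every optimal policy satisfying $\Phi$ also satisfies $\psi$.

**Theorem 7.**

*(a) Membership is $\mathrm{BH}_2$-complete. Hardness holds for two cost objectives.*

*(b) Implication with two objectives is $\mathrm{EXP^{NP}}$-complete. Hardness holds for cost objectives and $|\mathbb V^*|\le5$.*

*(c) Implication in general is $\mathrm{coNEXP^{NP}}$-complete. Hardness holds for three cost objectives and $\Phi=\emptyset$.*

*Proof.* All reductions use Theorem 5. For a bit string $u$, let $\bar u$ be its complement and $0.u$ the corresponding binary fraction.

(a) Being attained by a proper policy is a NEXP condition, and so is being both attained and dominated. Membership is their difference. For hardness, take NEXP languages $L_1\supseteq L_2$. Let $Y_x$ contain $(\frac12,\frac12)$ if $x\in L_1$, contain $(0,0)$ if $x\in L_2$, and contain nothing else. Then $(\frac32,\frac52)\in\mathbb V^*$ iff $x\in L_1\setminus L_2$.

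(b) Assume that $\psi$ concerns the first objective. Expand the state space. By binary search with an NP oracle, minimize the second coordinate over the proper policies satisfying $\Phi$, and subject to that minimize the first. This takes exponential time, since the values are rationals with exponentially many bits. If there is no such policy, the implication holds. Otherwise the resulting vector is in $\mathbb V^*$, because a policy dominating it would also satisfy $\Phi$. Among the front's vectors satisfying $\Phi$, it has the smallest second coordinate and hence the largest first coordinate. The implication holds iff this vector satisfies $\psi$.

For hardness, we use Krentel's (1988) encoding of oracle answers as digits. Take an exponential-time machine making exactly $\ell$ queries to an NP oracle. Call $u\in\{0,1\}^\ell$ *supported* if, in the run with answers $u$, every query answered "yes" belongs to the oracle. The true answer string $u^*$ is supported. It is the lexicographically largest supported string, because at its first disagreement with $u^*$ a supported string cannot say "yes".

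Let $\rho(u)=0$ if the run with answers $u$ accepts, and $\rho(u)=\frac12$ otherwise. The family

$$Y_x=\{(\rho(u),\,0.\bar u):u\text{ is supported}\}$$

is exponentially verifiable. It has at most two first coordinates, so $|\mathbb V^*|\le5$. Take $\Phi=\{J_1\le\frac32\}$ and $\psi:J_1\le1$. The only fixed vector satisfying $\Phi$ is $(0,3)$, which satisfies $\psi$.

The vector of $u^*$ has the unique smallest second coordinate in $Y_x$, so it is minimal. If the machine accepts, it is the only minimal vector, and the implication holds. If the machine rejects, it gives an optimal policy with $J_1=\frac32$, and the implication fails.

(c) To refute an implication, guess a proper policy that satisfies $\Phi$ and violates $\psi$. Then use an NP query on the expanded state space to check that no proper policy dominates it. So the complement of the problem is in $\mathrm{NEXP^{NP}}$.

For hardness, write $x\in L$ as $\exists u\,\forall w\,R(x,u,w)$ with $u\in\{0,1\}^\ell$, and put

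$$Y_x=\{(0.u,\,0.\bar u,\,\tfrac12):u\in\{0,1\}^\ell\}\ \cup\ \{(0.u,\,0.\bar u,\,0):\exists w\,\neg R(x,u,w)\}.$$

This family is exponentially verifiable. The first two coordinates have constant sum, so vectors for different $u$ are incomparable. Thus $(0.u,0.\bar u,\frac12)$ is minimal iff $R(x,u,w)$ holds for all $w$. The fixed vectors have third coordinate zero. Hence all optimal policies satisfy $J_3\le0$ iff $x\notin L$. ∎

Part (a) refines a remark in Section 5.2 of Steinmetz et al. (2024), which identifies membership in the front with PSS and calls it NEXP-complete. That holds for asking whether the front weakly dominates a given vector. Literal membership is in NEXP only if $\mathrm{NEXP}=\mathrm{coNEXP}$.

Part (b) shows that a small front need not be an easy one. Unless $\mathrm{P^{NEXP}}=\mathrm{EXP^{NP}}$, no polynomial-time procedure with a PSS oracle can answer implication queries on exact two-objective fronts with at most five vectors. For the same tasks, logarithmically many PSS calls answer every question about the explanation covered by Theorem 2.

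## 6 Conclusion

For factored SSPs and deterministic memoryless policies, querying an exclusion-based explanation is $\mathrm{P^{NEXP}}$-complete. One coin flip suffices for hardness, and relevance is as hard as any question that can be read off the explanation in exponential time. For a fixed number of individually solvable properties with distinct objectives, the complexity of each question is determined by its longest alternating chain. Queries to the exact multi-objective pre-process reach $\mathrm{EXP^{NP}}$ with two objectives and $\mathrm{coNEXP^{NP}}$ with three.

Our constructions use cyclic state spaces, and we leave open which of the bounds persist in acyclic tasks. Theorems 7(b) and 7(c) also use values with exponentially many digits. They concern the exact front, and do not apply to the fixed-precision version used in the experiments of Steinmetz et al. In contrast, the lower bounds of Section 4 hold with a margin around the thresholds, so a small tolerance does not remove them.
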